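\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\title{Re-entrance of the Ising Model on the Sparse Stochastic Block Model: Only One Temperature Reaches the Kesten--Stigum Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ed}{\mathrm{e}}
\DeclareMathOperator*{\av}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\maketitle

\begin{abstract}
Consider the sparse stochastic block model with two communities, average degree $d>1$ and second eigenvalue $\lambda<0$. Liu proposed to cluster it by sampling from an antiferromagnetic Ising model whose inverse temperature $\beta$ depends only on $d$. We show that exactly one choice, $\tanh(\beta_*/2)=1/\sqrt d$, succeeds throughout the Kesten--Stigum region $d\lambda^2>1$.

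The main theorem concerns the spin glass phase. For balanced communities, every $d>1$ and every finite $\beta>\beta_*$, there is an interval above the Kesten--Stigum threshold on which the sample is uncorrelated with the communities. On this interval the log partition function agrees to leading order with that of the Erd\H{o}s--R\'enyi graph. The same proof shows that the ferromagnetic boundary of the $\pm J$ Viana--Bray model is strictly re-entrant at every positive temperature below the multicritical point. No formula for the free energy of the spin glass phase is needed.
\end{abstract}

\section{Introduction}

The stochastic block model (SBM) of \citet{HLL} is a random graph whose edge probabilities depend on hidden labels of the vertices. We study the sparse model with two communities of the same average degree $d>1$. Let $r\ge1$ be the ratio of the community sizes. The vertices $u\in V=\{1,\dots,n\}$ receive independent labels
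\[
x_u=\sqrt r\ \text{ with probability }\tfrac1{1+r},\qquad x_u=-1/\sqrt r\ \text{ otherwise},
\]
which have mean $0$ and variance $1$. Given the labels, each pair $\{u,v\}$ is an edge independently with probability $d(1+\lambda x_ux_v)/n$. We denote this model by $SBM(d,\lambda,r)$ and assume $-1/r\le\lambda\le0$. At $\lambda=0$ it is the Erd\H{o}s--R\'enyi graph.

The \emph{clustering} problem is to compute from the graph a vector $\sigma\in\{\pm1\}^V$ that is correlated with $x$. \citet{Liu} proposed to sample $\sigma$ from the antiferromagnetic Ising model on the graph, at an inverse temperature $\beta$ chosen without knowledge of $\lambda$ or $r$. That paper takes $\beta=1/\sqrt d$, with $d$ large in terms of $\lambda$, and uses the log partition function to estimate $r$. It also suggests that the Ising model should lead to exact thresholds for clustering and for testing.

We determine the temperatures at which this method reaches the Kesten--Stigum threshold $d\lambda^2=1$. There is exactly one:
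\[
\beta_*=\log\frac{\sqrt d+1}{\sqrt d-1}.
\]
Failure for $\beta<\beta_*$ follows from a moment calculation. Our main result, Theorem \ref{thm:main}, is failure for every finite $\beta>\beta_*$. Just above the threshold, cooling the system first reveals the communities and then hides them again. This behaviour is called \emph{re-entrance}.

\subsection{Related work on sparse block models and re-entrance}

For $r=1$, \citet{DKMZ} conjectured that clustering is possible if and only if $d\lambda^2>1$. This was proved by \citet{MNS15,MNS18} and \citet{Mas}, and \citet{BLM} extended the positive part to more general models. \citet{ZM} identified $\beta_*$ as the spin glass transition by the cavity method and proposed to run belief propagation there. \citet{LMRRW} obtained recovery by local Ising dynamics when $d\lambda^2$ is large. \citet{MPW} showed that an adversary who modifies vertices of degree two can move the information-theoretic threshold. Such vertices matter in our proof too, although our theorem concerns the unmodified model.

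In statistical physics the question concerns the ferromagnetic boundary of a spin glass with biased couplings. By the gauge argument of \citet{N81}, this boundary is either vertical or re-entrant below the multicritical point. \citet{N86} and \citet{Kit} argued that it is vertical. \citet{Pei} recently proved that it is vertical in the Sherrington--Kirkpatrick model. The same paper proves re-entrance for $p$-spin models with $p\ge3$ near the triple point (see also \citealp{N26}), and for one planar periodic lattice at one disorder strength.

The sparse counterpart of the Sherrington--Kirkpatrick model is that of \citet{VB}. Its high temperature phase was treated by \citet{GT}. At low temperature, the earlier evidence on sparse random graphs that we know of is not rigorous. For example, on cubic graphs at zero temperature \citet{CKR} found a critical bias of about $0.715$ with one step of replica symmetry breaking, compared with $1/\sqrt2$ at the multicritical point. Theorem \ref{thm:vb} proves a strict inequality of this kind for the Viana--Bray model, at every mean degree $d>1$ and every positive temperature below that point.

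\subsection{Motivation and technique}

For $\beta>\beta_*$ the moments of the partition function no longer give its typical value, even when $\lambda=0$. An impossibility theorem cannot be applied directly either, since clustering is possible when $d\lambda^2>1$. We therefore move the signal around inside the graph, so that the Ising model gains while the total information decreases.

Consider a path of length $k$ whose inner vertices have degree two. It carries a correlation $\lambda^k$ between the labels of its ends, and an Ising coupling $t^k$, where $t=-\tanh(\beta/2)$. Perturb these correlations with weights $w_k$, and put $p(z)=\sum_kw_kz^k$. To first order, the Kesten--Stigum parameter changes by a multiple of $p(\lambda)$. The log partition function changes by a sum of squares with coefficients $(-1)^{j+1}p(t^j)/j$, $j\ge1$. If $\lambda$ is not a power of $t$, a cubic polynomial makes the first change negative and all these coefficients positive. This bounds the log partition function by that of a model below the threshold, which in turn agrees with the Erd\H{o}s--R\'enyi value.

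At the threshold, the case $t=\lambda$ is $\beta=\beta_*$. The cases $t^j=\lambda$ with $j\ge3$ need a second construction. It uses trees with four leaves and the fact that the replica overlap is nonzero in the spin glass phase.

Proving a strict inequality between thresholds by comparing derivatives is an idea of \citet{AG}. The expansion into squares comes from the interpolation method for diluted models \citep{FL,BGT}. The new step is to design perturbations for which these squares and the information move in opposite directions.

\subsection{Outline}

Section \ref{sec:high} finds the exact threshold for $\beta\le\beta_*$. Section \ref{sec:low} states the main theorem and derives it from four lemmas. Section \ref{sec:vb} treats the Viana--Bray model. The lemmas are proved in Section \ref{sec:lemmas}, and Section \ref{sec:end} lists the remaining questions.

\subsection{Notations}

Let $J(\sigma;G)$ be the number of edges $uv$ of $G$ with $\sigma_u=\sigma_v$. For $0<\beta<\infty$ put
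\[
Z(\beta,G)=\log\sum_{\sigma\in\{\pm1\}^V}e^{-\beta J(\sigma;G)},
\]
and let $IS(\beta,G)$ be the corresponding Gibbs measure. Throughout,
\[
\theta=\tanh(\beta/2),\qquad t=-\theta,\qquad \lambda_*=-1/\sqrt d .
\]
Thus $\beta\le\beta_*$ means $d\theta^2\le1$. The symbol $\av$ denotes a uniform average, and $I(\cdot)$ an indicator. We have
\begin{equation}\label{eq:ZY}
Z(\beta,G)=\log Y+n\log2-|E(G)|\log(1+\theta),\qquad Y=\av_\sigma\prod_{uv\in E(G)}(1-\theta\sigma_u\sigma_v).
\end{equation}

Brackets $\langle\cdot\rangle$ denote the average over independent samples $\sigma,\sigma^1,\sigma^2,\dots$ from the Gibbs measure under discussion. Put
\[
M=\av_u x_u\sigma_u,\qquad \bar\sigma=\av_u\sigma_u,\qquad R=\av_u\sigma^1_u\sigma^2_u,\qquad \rho_{uv}=\langle\sigma_u\sigma_v\rangle,
\]
and
\begin{equation}\label{eq:aj}
a_j=\av_{u,v}x_ux_v\rho_{uv}^j=\Big\langle\big(\av_u x_u\sigma_u^1\cdots\sigma_u^j\big)^2\Big\rangle\ge0,\qquad Q=\av_{u,v}\rho_{uv}^2=\langle R^2\rangle .
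\end{equation}
In particular $a_1=\langle M^2\rangle$. We write w.h.p.\ for ``with probability tending to one''.

We say that $IS(\beta)$ \emph{recovers} if there are $\eta,c>0$ such that $\langle I(|M|<\eta)\rangle\le e^{-cn}$ w.h.p. It \emph{fails} if for every $\eta>0$ there is $c>0$ such that $\langle I(|M|\ge\eta)\rangle\le e^{-cn}$ w.h.p.

\section{Main results}

Let $G\sim SBM(d,\lambda,r)$, and let $G_0$ be an Erd\H{o}s--R\'enyi graph with the same $d$ and $n$. In the proofs we use the Poisson version of the model. In it each ordered pair $(u,v)\in V^2$ carries an independent Poisson number of edges with mean $d(1+\lambda x_ux_v)/(2n)$. Define
\[
F_n(\lambda,\gamma)=\frac1n\,\E\log\av_\sigma\Big[e^{\gamma nM^2}\prod_{uv\in E(G)}(1-\theta\sigma_u\sigma_v)\Big].
\]

We use the following standard facts.
\begin{itemize}
\item One edge changes the logarithm of the weight of any $\sigma$ by at most $\beta$. The two versions of the model can be coupled to differ in $O(1)$ edges on average, so it suffices to treat the Poisson version.
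\item Given $x$, the logarithm in $F_n$ deviates from its mean by $\delta n$ with probability $e^{-\Omega(n)}$, uniformly in $x$, by Azuma's inequality. Changing one label changes this conditional mean by $O(1)$. So the same concentration holds without conditioning.
\item Functionals of a Poisson process satisfy the Mecke formula and the Poincar\'e inequality. The derivative of an expectation with respect to the intensity at a point is the expected increment caused by adding that point \citep{LP}.
\end{itemize}

By \eqref{eq:ZY} and concentration,
\begin{equation}\label{eq:ZF}
\tfrac1n\big(Z(\beta,G)-Z(\beta,G_0)\big)=F_n(\lambda,0)-F_n(0,0)+o_p(1).
\end{equation}
Adding an edge $uv$ changes the logarithm in $F_n$ by $\log(1-\theta\rho_{uv})$. Hence
\begin{equation}\label{eq:der}
\partial_\lambda F_n=-\frac d2\sum_{j\ge1}\frac{\theta^j}{j}\E a_j\le-\frac{d\theta}2\E a_1,\qquad \partial_\gamma F_n=\E a_1 .
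\end{equation}
These identities also hold for a fixed real vector $x$, as long as the intensities are nonnegative. In particular $F_n$ is nondecreasing in $|\lambda|$ and in $\gamma$ for $\lambda\le0$, and
\begin{equation}\label{eq:CW}
F_n(\lambda,0)\ge F_n(0,d\theta|\lambda|/2).
\end{equation}

\subsection{Clustering when $\beta\le\beta_*$}\label{sec:high}

In this range the threshold is the replica symmetric prediction of \citet{VB}, and standard methods suffice. We give the proof because the endpoint $\beta_*$ is needed later.

\begin{proposition}\label{prop:high}
Let $r\ge1$ and $\beta\le\beta_*$.
\begin{enumerate}
\item If $d\theta|\lambda|>1$, then $IS(\beta)$ recovers and $\liminf_n F_n(\lambda,0)>0$. Moreover $Z(\beta,G)-Z(\beta,G_0)=\Omega(n)$ w.h.p.
\item If $d\theta|\lambda|\le1$, then $IS(\beta)$ fails and $Z(\beta,G)-Z(\beta,G_0)=o_p(n)$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:null}
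If $\beta\le\beta_*$, then $F_n(0,0)\to0$, and $\liminf_nF_n(0,\gamma)>0$ for every $\gamma>1/2$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:high}]
For each $\sigma$,
\begin{equation}\label{eq:first}
\E\Big[\prod_{uv\in E(G)}(1-\theta\sigma_u\sigma_v)\,\Big|\,x\Big]=\exp\Big\{\frac{nd\theta}2\big(|\lambda|M^2-\bar\sigma^2\big)\Big\}.
\end{equation}
Suppose $d\theta|\lambda|>1$. By \eqref{eq:CW} and Lemma \ref{lem:null}, $\liminf F_n(\lambda,0)>0$. So $Y\ge e^{\delta n}$ w.h.p.\ for some $\delta>0$. By \eqref{eq:first},
\[
\E[Y\langle I(|M|<\eta)\rangle]\le e^{nd\theta|\lambda|\eta^2/2}.
\]
For small $\eta$, Markov's inequality gives recovery.

Suppose $d\theta|\lambda|\le1$. Given $x$, the overlap $M$ takes at most $(n+1)^2$ values. By Chernoff's bound, the proportion of $\sigma$ with $M=y$ is at most $\exp\{-ny^2+\sum_u\log\cosh(yx_u)\}$. For $y\ne0$ we have $\E\log\cosh(yx_1)<y^2/2$. So \eqref{eq:first} and the law of large numbers give, w.h.p.\ over $x$,
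\[
\E[Y\mid x]\le e^{o(n)},\qquad \E[Y\langle I(|M|\ge\eta)\rangle\mid x]\le e^{-c(\eta)n}.
\]
Also $F_n(\lambda,0)\ge F_n(0,0)\to0$. Thus $\log Y=o_p(n)$, and $IS(\beta)$ fails.

In both cases the statement about $Z$ follows from \eqref{eq:ZF}.
\end{proof}

For Liu's choice $\beta=1/\sqrt d$, the exact condition is therefore $d|\lambda|\tanh\frac1{2\sqrt d}>1$. This requires $d\lambda^2>4$.

\subsection{The log partition function when $\beta>\beta_*$}\label{sec:low}

\begin{theorem}\label{thm:main}
Let $d>1$, $r=1$, and let $\mathcal B\subset(\beta_*,\infty)$ be compact. There is $\varepsilon>0$ such that the following hold for all $\beta\in\mathcal B$ and all $\lambda\le0$ with $d\lambda^2\le1+\varepsilon$.
\begin{enumerate}
\item $Z(\beta,G)-Z(\beta,G_0)=o_p(n)$.
\item $IS(\beta)$ fails.
\end{enumerate}
\end{theorem}

We first give the consequence for clustering.

\begin{corollary}\label{cor:main}
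Let $d>1$.
\begin{enumerate}
\item The value $\beta_*$ is the only $\beta\in(0,\infty)$ for which $IS(\beta)$ recovers for all $(\lambda,r)$ with $\lambda<0$ and $d\lambda^2>1$. Recovery persists if $d$ is replaced by $\hat d=2|E(G)|/n$ in the formula for $\beta_*$.
\item Let $r=1$, let $\mathcal B$ and $\varepsilon$ be as in Theorem \ref{thm:main}, and let $1<d\lambda^2\le1+\varepsilon$. Then $IS(\beta)$ fails for small $\beta$, recovers for $\beta$ in a neighbourhood of $\beta_*$, and fails again for $\beta\in\mathcal B$.
\end{enumerate}
\end{corollary}

\begin{proof}
At $\beta_*$ the condition $d\theta|\lambda|>1$ reads $d\lambda^2>1$. Changing $\beta$ by $\delta$ changes Gibbs probabilities by a factor of at most $e^{|\delta||E(G)|}$. So the exponential bound in the definition of recovery persists, uniformly on a neighbourhood of $\beta_*$. This also covers the use of $\hat d$.

For $\beta<\beta_*$ and $r=1$, Proposition \ref{prop:high} gives failure when $d^{-1/2}<|\lambda|\le\min\{1,1/(d\theta)\}$. For $\beta>\beta_*$, apply Theorem \ref{thm:main}.
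\end{proof}

The rest of this subsection proves Theorem \ref{thm:main}. From now on $r=1$.

\paragraph{Gadgets.}
Fix a large integer $K$ and put $\alpha=1/K$. At a cost of $o(1)$ in $F_n$, we may assume that $2K$ divides $n$ and that $x$ is a fixed vector with sum zero. Split $V$ into $K$ equal parts, on each of which $x$ has sum zero. Let $S$ be one part, and put
\[
V_0=V\setminus S,\qquad N=|V_0|,\qquad M_0=\av_{u\in V_0}x_u\sigma_u .
\]
We regard each component of $G[S]$, together with its edges to $V_0$, as one interaction between vertices of $V_0$.

\begin{definition}
A \emph{gadget} $\tau$ is a finite tree in which $m\ge2$ leaves are designated as \emph{terminals}. Its other $k$ vertices are \emph{interior}, and $|\tau|=k+m-1$ is its number of edges. We fix one representative of each isomorphism class and order its terminals. The gadget consisting of a single edge is denoted by $\ed$. The \emph{rate} of $\tau$ is
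\[
c_\tau=\frac{\alpha^k(1-\alpha)^{m-1}d^{|\tau|}e^{-dk}}{|\mathrm{Aut}(\tau)|}>0,
\]
where automorphisms preserve the set of terminals. For terminal spins $y\in\{\pm1\}^m$ put
\[
\varphi^z_\tau(y)=\av_{\text{interior spins}}\ \prod_{ab\in E(\tau)}(1+zy_ay_b).
\]
\end{definition}

Write $\hat\varphi_\tau(A)$ for the coefficient of $\prod_{i\in A}y_i$ in a function $\varphi_\tau$ on $\{\pm1\}^m$. If $A$ consists of two terminals at distance $\ell$, then $\hat\varphi^z_\tau(A)=z^\ell$. The function $\varphi_\tau^\lambda$ will be the density of the labels at the terminals, and $\varphi_\tau^t$ will be the Ising weight of the gadget.

\begin{definition}
A family $\varphi=(\varphi_\tau)$ is \emph{admissible} if each $\varphi_\tau$ is a nonnegative even function on $\{\pm1\}^m$ with average $1$. In the model $\cH(\varphi)$, for each $\tau$ and each $\mathbf u\in V_0^m$, we attach to $\mathbf u$ an independent Poisson number of copies of $\tau$, with mean $c_\tau N^{1-m}\varphi_\tau(x_{\mathbf u})$. Define
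\begin{align*}
\Psi(\varphi,\gamma)&=\frac1N\,\E\log\av_{\sigma\in\{\pm1\}^{V_0}}\Big[e^{\gamma NM_0^2}\prod_{(\tau,\mathbf u)\in\cH(\varphi)}\varphi_\tau^t(\sigma_{\mathbf u})\Big],\\
\Lambda(\varphi)&=\sum_\tau c_\tau\sum_{|A|=2}\hat\varphi_\tau(A)^2 .
\end{align*}
In this model $\langle\cdot\rangle$ refers to the weight in square brackets, and the averages in \eqref{eq:aj} run over $V_0$.
\end{definition}

Changing $\varphi$ affects only where the gadgets are attached. Their Ising weights and the laws of their total numbers stay the same. Note that $\varphi^0\equiv1$.

\begin{lemma}\label{lem:decomp}
As $\alpha\to0$ we have $\sum_{\tau\ne\ed}c_\tau2^{|\tau|}=O(\alpha)$. For all small $\alpha$,
\begin{equation}\label{eq:Lambda}
\Lambda(\varphi^\lambda)=\frac{(1-\alpha)d\lambda^2}{2(1-\alpha d\lambda^2)},
\end{equation}
and
\begin{equation}\label{eq:decomp}
\E\log\av_{\sigma\in\{\pm1\}^V}\Big[e^{\gamma NM_0^2}\prod_{uv\in E(G)}(1-\theta\sigma_u\sigma_v)\Big]=N\Psi(\varphi^\lambda,\gamma)+o(n).
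\end{equation}
\end{lemma}

In particular $\Lambda(\varphi^{\lambda_*})=1/2$. The next lemma shows that $\Lambda\le1/2$ plays the role of the Kesten--Stigum condition for every admissible family.

\begin{lemma}\label{lem:transfer}
Let $(c_\tau)$ be any finite nonnegative rates with $\sum_{\tau\ne\ed}c_\tau2^{|\tau|}\le1/12$. If $\varphi$ is admissible and $\Lambda(\varphi)\le1/2$, then for every $\beta$,
\[
\Psi(\varphi,0)=\Psi(\varphi^0,0)+o(1).
\]
\end{lemma}

\paragraph{Perturbations.}
A \emph{perturbation} $w$ is a finite list of gadgets $\tau_i$, each with a real weight $w_i$ and two marked terminals $f_i,g_i$. Let $\ell_i$ be the distance between the marked terminals. Put
\[
\varphi^{\lambda,s}_\tau(y)=\varphi_\tau^\lambda(y)+\frac s{c_\tau}\sum_{i:\,\tau_i=\tau}w_i\,y_{f_i}y_{g_i}.
\]
Since $\varphi_\tau^\lambda\ge(1-|\lambda|)^{|\tau|}$, this family is admissible for $\lambda$ near $\lambda_*$ and small $s$. Define the \emph{cost} and the \emph{gain} of $w$ by
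\[
p_w(\lambda)=\sum_iw_i\lambda^{\ell_i},\qquad 
D_w=\sum_iw_i\av_{\mathbf u}\Big[x_{u_{f_i}}x_{u_{g_i}}\log\big\langle\varphi_{\tau_i}^t(\sigma_{\mathbf u})\big\rangle\Big].
\]
Both are linear in $w$. Expanding the squares in $\Lambda$ and differentiating the Poisson intensities gives
\begin{gather}
\Lambda(\varphi^{\lambda,s})=\Lambda(\varphi^\lambda)+2s\,p_w(\lambda)+O(s^2),\label{eq:cost}\\
\partial_s\Psi(\varphi^{\lambda,s},\gamma)=\E D_w,\qquad\partial_\gamma\Psi(\varphi^{\lambda,s},\gamma)=\E a_1 .\label{eq:gain}
\end{gather}
We seek a perturbation with negative cost and positive gain. The gain will be measured against
\[
\cA=\sum_{j\ge1}\frac{\theta^j}ja_j\ \ge\ \theta a_1 .
\]

The path of length $k$, with its ends as terminals, has Ising weight $1+t^k\sigma_u\sigma_v$. Its gain at unit weight is
\[
\av_{u,v}x_ux_v\log(1+t^k\rho_{uv})=\sum_{j\ge1}\frac{(-1)^{j+1}}jt^{kj}a_j .
\]
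For $\zeta>0$, let $w^P$ consist of the paths of lengths $k=1,2,3$, with weights given by
\[
\sum_{k=1}^3w_kz^k=-z\big((z-\lambda_*)^2-\zeta\big).
\]
Then
\begin{equation}\label{eq:path}
p_{w^P}(\lambda_*)=\lambda_*\zeta<0,\qquad D_{w^P}=\sum_{j\ge1}\big((t^j-\lambda_*)^2-\zeta\big)\frac{\theta^j}ja_j .
\end{equation}
For small $\zeta$ all these coefficients are positive, unless $t^j=\lambda_*$ for some $j$. The next two lemmas supply the missing term at zero cost.

\begin{lemma}\label{lem:H}
Let $j\ge3$ be odd and $\eta>0$. There is a perturbation $w^H$ with $p_{w^H}\equiv0$ such that, for every probability measure $\langle\cdot\rangle$ on $\{\pm1\}^{V_0}$,
\[
D_{w^H}\ge a_jQ-\eta\cA .
\]
It depends only on $j,\eta,\beta$. For $\beta$ in a compact subset of $(0,\infty)$, its gadgets can be taken fixed and its weights bounded.
\end{lemma}

\begin{lemma}\label{lem:overlap}
Let $\beta_0>\beta_*$ and $j\ge1$. There are $\delta,c>0$, depending only on $d,\beta_0,j$, with the following property. Let $\varphi$ be admissible with $\varphi_\ed(y)=1+by_1y_2$. Suppose that $\gamma\ge0$ and that $\alpha$, $\gamma$, $|\beta-\beta_0|$ and $|b-\lambda_*|$ are at most $\delta$. Then, uniformly in $\varphi$ and $\gamma$,
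\[
\E[a_jQ]\ge c\,\E a_j-o(1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By compactness it suffices to treat $\beta$ in a small neighbourhood of a given $\beta_0>\beta_*$. Let $t_0=-\tanh(\beta_0/2)$.

\emph{Step 1: choice of the perturbation.} At most one index $j$ satisfies $t_0^j=\lambda_*$. Such an index is odd, and it is not $1$ because $\beta_0\ne\beta_*$. Call it $j_0$, and put $j_0=3$ if there is none. Since $t^j\to0$ as $j\to\infty$, there is $\Delta>0$ such that
\[
(t^j-\lambda_*)^2\ge\Delta\qquad\text{for all }j\ne j_0\text{ and all }\beta\text{ near }\beta_0 .
\]
Take $\zeta=\Delta/4$. By \eqref{eq:path},
\[
D_{w^P}\ge\tfrac34\Delta\cA-\Delta a_{j_0}.
\]
Take $\delta$ and $c$ from Lemma \ref{lem:overlap} with $j=j_0$, and restrict to $|\beta-\beta_0|\le\delta$. Fix $\alpha\le\delta$ so small that Lemmas \ref{lem:decomp} and \ref{lem:transfer} apply. Take $w^H$ from Lemma \ref{lem:H} with $j=j_0$ and $\eta=c/4$, and set
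\[
w=w^P+\frac\Delta c\,w^H .
\]
Then $p_w(\lambda_*)=\lambda_*\zeta<0$. Under the hypotheses of Lemma \ref{lem:overlap},
\begin{equation}\label{eq:kappa}
\E D_w\ge\frac\Delta2\,\E\cA-o(1)\ge\kappa\,\E a_1-o(1),\qquad\kappa=\frac\Delta{2\sqrt d}.
\end{equation}

\emph{Step 2: crossing the threshold.} By \eqref{eq:Lambda} and \eqref{eq:cost}, $\Lambda(\varphi^{\lambda_*,s_0})<1/2$ for all small $s_0>0$. Choose a small $s_0$, and then $\lambda_1<\lambda_*$ close to $\lambda_*$, so that:
\begin{itemize}
\item $\Lambda(\varphi^{\lambda_1,s_0})\le1/2$ and $\kappa s_0\le\delta$;
\item for $0\le s\le s_0$ the family $\varphi^{\lambda_1,s}$ is admissible, and its edge coefficient $b$ is within $\delta$ of $\lambda_*$.
\end{itemize}
These choices are uniform for $\beta$ near $\beta_0$, since the gadgets in $w$ are fixed and their weights are bounded. By \eqref{eq:gain} and \eqref{eq:kappa}, uniformly in $s\in[0,s_0]$,
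\[
\frac{\mathrm d}{\mathrm ds}\Psi\big(\varphi^{\lambda_1,s},\kappa(s_0-s)\big)=\E D_w-\kappa\,\E a_1\ge-o(1).
\]
Integrating and applying Lemma \ref{lem:transfer} gives
\begin{equation}\label{eq:key}
\Psi(\varphi^{\lambda_1},\kappa s_0)\le\Psi(\varphi^{\lambda_1,s_0},0)+o(1)=\Psi(\varphi^0,0)+o(1).
\end{equation}

\emph{Step 3: return to the graph.} By \eqref{eq:decomp} at $\lambda=\gamma=0$, we have $N\Psi(\varphi^0,0)=nF_n(0,0)+o(n)$. So \eqref{eq:key} bounds the left side of \eqref{eq:decomp}, at $\lambda=\lambda_1$ and $\gamma=\kappa s_0$, by $nF_n(0,0)+o(n)$. This holds for each of the $K$ choices of $S$.

The overlap $M$ is the average of the $K$ corresponding values of $M_0$. Hence $M^2$ is at most the average of their squares. With $\gamma_1=(1-\alpha)\kappa s_0$, H\"older's inequality now gives $F_n(\lambda_1,\gamma_1)\le F_n(0,0)+o(1)$.

Put $\varepsilon=d\lambda_1^2-1>0$. For $\lambda_1\le\lambda\le0$, the monotonicity in \eqref{eq:der} yields
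\[
F_n(0,0)\le F_n(\lambda,0)\le F_n(\lambda,\gamma_1)\le F_n(\lambda_1,\gamma_1)\le F_n(0,0)+o(1).
\]
With \eqref{eq:ZF} this proves conclusion 1. It also shows that the nonnegative variable $\log\langle e^{\gamma_1nM^2}\rangle$, computed under $IS(\beta,G)$, has expectation $o(n)$. By Markov's inequality, $\langle I(|M|\ge\eta)\rangle\le e^{-\gamma_1\eta^2n/2}$ w.h.p. This is conclusion 2.
\end{proof}

\begin{remark}
For $\beta$ slightly above $\beta_*$, no power of $t$ equals $\lambda_*$. One can then omit $w^H$, take $\Delta=(\theta-d^{-1/2})^2$, and let $\alpha$ depend only on $d$. Taking $s_0$ of order $\Delta$ lowers $\Lambda$ by order $\Delta^2$. So in this range one can take $\varepsilon\ge c(d)(\beta-\beta_*)^4$.
\end{remark}

\subsection{Re-entrance in the Viana--Bray model}\label{sec:vb}

Give the edges of $G_0$ independent signs $\xi_{uv}\in\{\pm1\}$ with mean $\mu\in[0,1]$. The $\pm J$ Viana--Bray model is the measure proportional to $\prod_{uv}(1+\theta\xi_{uv}\sigma_u\sigma_v)$, where $\theta\in(0,1)$ is the hyperbolic tangent of its inverse temperature. The multicritical point is $\theta=\mu=1/\sqrt d$. Define \emph{magnetized} and \emph{unmagnetized} in the same way as ``recovers'' and ``fails'', with $\bar\sigma$ in place of $M$.

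\begin{theorem}\label{thm:vb}
Let $d>1$. If $d\theta^2\le1$, the model is magnetized when $d\theta\mu>1$ and unmagnetized otherwise. If $d\theta^2>1$, there is $\varepsilon>0$, locally uniform in $\theta$, such that the model is unmagnetized whenever $d\mu^2\le1+\varepsilon$.
\end{theorem}

\begin{proof}
Take $x$ uniform on $\{\pm1\}^V$. Replace $\sigma_u$ by $x_u\sigma_u$, and put $\omega_{uv}=-\xi_{uv}x_ux_v$ and $\lambda=-\mu$. The magnetization becomes $M$. There are now two kinds of edges, $\omega=\pm1$, with intensity $d(1+\lambda\omega x_ux_v)/(4n)$ and Ising weight $1-\theta\omega\sigma_u\sigma_v$. The proofs of Proposition \ref{prop:high}, Theorem \ref{thm:main} and the lemmas apply with the following changes.
\begin{enumerate}
\item Averaging over $\omega$ removes the even $j$ from \eqref{eq:der}, the term $\bar\sigma^2$ from \eqref{eq:first} and \eqref{eq:plant}, and the odd $j$ from \eqref{eq:gprime}. Every inequality drawn from these formulas remains valid.
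\item Gadgets carry signs on their edges, and each signing of $\tau$ has rate $2^{-|\tau|}c_\tau$. In $\varphi^z_\tau$, the edge $ab$ has parameter $z\omega_{ab}$. Squared Fourier coefficients are unchanged, and hence so is $\Lambda(\varphi^\lambda)$.
\item We perturb only gadgets whose signs are all $+1$. Formula \eqref{eq:path} and Lemma \ref{lem:H} then apply as stated.
\item In Lemma \ref{lem:overlap}, the two edge densities are $1+\omega b_\omega y_1y_2$ with $|b_\omega-\lambda_*|\le\delta$. In its proof, $\sigma_u\sigma_v$ is replaced by $\omega_{uv}\sigma_u\sigma_v$ in $J$ and $U$, and $\rho_{uv}$ by $\omega\rho_{uv}$ in \eqref{eq:edge}.\qedhere
\end{enumerate}
\end{proof}

\section{Proof of lemmas}\label{sec:lemmas}

We use the following form of Chernoff's bound. If $R$ is the average of $n$ independent uniform signs, then
\begin{equation}\label{eq:chernoff}
\PP(R=y)\le\exp\{-n(y^2/2+y^4/12)\}.
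\end{equation}

\subsection{Proof of Lemma \ref{lem:null}}

Here $\lambda=0$ and $d\theta^2\le1$. By \eqref{eq:first}, $\Omega(n^{-1/2})\le\E Y\le1$. The expected product of the weights of $\sigma^1$ and $\sigma^2$ is at most $e^{nd\theta^2R^2/2}\le e^{nR^2/2}$. So \eqref{eq:chernoff} gives
\[
\E Y^2\le n+1,\qquad\E\big[Y^2\langle I(|R|\ge\eta)\rangle\big]\le(n+1)e^{-n\eta^4/12}.
\]
By the Paley--Zygmund inequality, $Y\ge\E Y/2$ with probability $\Omega(n^{-2})$. Exponential concentration and $\E Y\le1$ then force $F_n(0,0)\to0$. It follows that $\langle I(|R|\ge\eta)\rangle\le e^{-n\eta^4/13}$ w.h.p.

For $h>0$, let $\langle\cdot\rangle_h$ be the Gibbs measure tilted by $e^{hnM}$. The tilt changes probabilities of two replicas by a factor of at most $e^{4h\sqrt r\,n}$. Therefore
\begin{equation}\label{eq:smallR}
\lim_{h\downarrow0}\ \limsup_n\ \sup_{0\le h'\le h}\E\langle|R|\rangle_{h'}=0 .
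\end{equation}
Let $\nu_u$ be the mean of $\sigma_u$ when the field at $u$ alone is switched off. Since $\lambda=0$, it is independent of $x_u$. Also
\[
\langle\sigma_u\rangle_h=\frac{\nu_u+\tanh(hx_u)}{1+\nu_u\tanh(hx_u)}=\nu_u+hx_u(1-\nu_u^2)+O(h^2).
\]
So $\Phi_n(h)=\frac1n\E\log\langle e^{hnM}\rangle$ satisfies, uniformly in $n$,
\[
\Phi_n'(h)=\av_u\E\big[x_u\langle\sigma_u\rangle_h\big]=h\big(1-\E\langle R\rangle_h\big)+O(h^2).
\]
By \eqref{eq:smallR}, $\liminf_n\Phi_n(h)\ge h^2/2-o(h^2)$. Finally, $\gamma M^2\ge hM-h^2/(4\gamma)$ gives
\[
F_n(0,\gamma)\ge F_n(0,0)+\Phi_n(h)-\frac{h^2}{4\gamma}.
\]
For $\gamma>1/2$ and small $h$, the right side has a positive lower limit.\qed

\subsection{Proof of Lemma \ref{lem:decomp}}

A \emph{piece} is a component of $G[S]$ together with its edges to $V_0$, each of which ends in its own terminal. Assume $\alpha d<1$. The labels sum to zero on $S$ and on $V_0$. So the piece of a given vertex of $S$ converges in law to a Galton--Watson tree with Poisson$(\alpha d)$ offspring, with Poisson$((1-\alpha)d)$ terminals added at each vertex. This tree is finite. Hence the expected number of edges in pieces that contain a cycle or have more than $L$ edges is at most $\epsilon_Ln+o(n)$, where $\epsilon_L\to0$ as $L\to\infty$.

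Identify each piece of type $\tau$ with its representative by a uniformly random isomorphism. Fix a labelling $y$ of all vertices of $\tau$. There are $(1+o(1))(\alpha n/2)^k(N/2)^m$ placements of $\tau$ with these labels. The edge $ab$ has mean multiplicity $d(1+\lambda y_ay_b)/n$. The interior vertices have no further edge with probability $e^{-dk}+o(1)$. So the expected number of pieces of labelled type $(\tau,y)$ is
\begin{equation}\label{eq:count}
Nc_\tau2^{-k-m}\prod_{ab\in E(\tau)}(1+\lambda y_ay_b)+o(n).
\end{equation}
The variance is $O(n)$ by the Poincar\'e inequality, since one edge affects at most two pieces.

Sum \eqref{eq:count} over the interior labels. The number of pieces of type $\tau$ with terminal labels $y$ is then $Nc_\tau2^{-m}\varphi_\tau^\lambda(y)+o(n)$ in $L^1$. The same holds in $\cH(\varphi^\lambda)$. In both models, given these counts, the terminals are attached to independent uniform vertices of $V_0$ with the prescribed labels. The edges inside $V_0$ have exactly the law of the gadgets $\ed$, because $c_\ed=(1-\alpha)d/2$.

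Averaging over the spins in $S$ turns a piece of type $\tau$ into the factor $\varphi^t_\tau$. It turns a tree piece with fewer than two terminals into the factor $1$. Apart from these trivial pieces, the two models can be coupled so that the unmatched parts have $o(n)$ edges on average. Each such edge changes the logarithm by at most $\beta$. This proves \eqref{eq:decomp}.

Let $T$ be the number of interior vertices of the Galton--Watson piece. Given $T$, the mean of $2^{\#\text{edges}}$ is at most $(2e^d)^T$. Every piece contains a vertex of $S$, so
\[
\sum_{\tau\ne\ed}c_\tau2^{|\tau|}\le\frac\alpha{1-\alpha}\,\E(2e^d)^T .
\]
The expectation is finite for small $\alpha$ and increasing in $\alpha$. This gives the bound $O(\alpha)$.

Finally, consider paths of length $\ell$ with both ends in $V_0$ and all other vertices in $S$. Their expected number, divided by $N$, tends to $\frac12(1-\alpha)d(\alpha d)^{\ell-1}$. The number through a given vertex has bounded second moment, so large or cyclic pieces contribute negligibly. This limit therefore equals $\sum_\tau c_\tau\#\{\text{pairs of terminals at distance }\ell\}$. Multiplying by $\lambda^{2\ell}$ and summing over $\ell\ge1$ gives \eqref{eq:Lambda}.\qed

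\subsection{Proof of Lemma \ref{lem:transfer}}

We use the second moment of the likelihood ratio, as in \citet{MNS15}. By symmetry, $\Psi(\varphi,0)$ is unchanged if $x$ is uniform among the vectors in $\{\pm1\}^{V_0}$ with sum zero. Let $P$ be the resulting law of the attached gadgets, with $x$ hidden. Let $P_0$ be their law for $\varphi^0$. The total intensities agree, so
\[
\mathcal L=\frac{\mathrm dP}{\mathrm dP_0}=\E_x\prod_{(\tau,\mathbf u)}\varphi_\tau(x_{\mathbf u}).
\]
Let $x'$ be an independent copy of $x$ and put $y=\av_ux_ux'_u$. Both vectors have sum zero, so
\[
\av_{\mathbf u}\varphi_\tau(x_{\mathbf u})\varphi_\tau(x'_{\mathbf u})=\sum_A\hat\varphi_\tau(A)^2y^{|A|}.
\]
Only sets $A$ of even size occur, and $|\hat\varphi_\tau(A)|\le1$. Hence
\[
\E_{P_0}\mathcal L^2=\E\exp\Big\{N\sum_\tau c_\tau\sum_{A\ne\emptyset}\hat\varphi_\tau(A)^2y^{|A|}\Big\}\le\E e^{N(y^2/2+y^4/12)}\le(N+1)^2 .
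\]
The last step uses \eqref{eq:chernoff} and the fact that a uniform vector has sum zero with probability at least $1/(N+1)$. So the relative entropy satisfies $\mathrm{KL}(P\|P_0)\le2\log(N+1)$.

Let $X$ be the logarithm in the definition of $\Psi(\cdot,0)$. It does not involve $x$. The vector $\mathbf n=(n_\tau)$ of gadget counts has the same law under $P$ and $P_0$. Given $\mathbf n$, the attachments are independent under $P_0$. Moving one copy of $\tau$ changes $X$ by at most $\beta|\tau|$. By the bounded differences inequality and the entropy inequality,
\[
\big|\E_P[X\mid\mathbf n]-\E_{P_0}[X\mid\mathbf n]\big|^2\le\frac{\beta^2}2\Big(\sum_\tau n_\tau|\tau|^2\Big)\,\mathrm{KL}\big(P(\cdot\mid\mathbf n)\,\|\,P_0(\cdot\mid\mathbf n)\big).
\]
The sum has expectation $O(N)$, and the conditional entropy has expectation $\mathrm{KL}(P\|P_0)$. Cauchy--Schwarz gives $|\E_PX-\E_{P_0}X|=O(\sqrt{N\log N})$.\qed

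\subsection{Proof of Lemma \ref{lem:H}}

For positive integers $k_1,\dots,k_5$, consider the following H-shaped gadget. Two branch vertices are joined by a path of length $k_5$. The first is joined to terminals $u,u'$ by paths of lengths $k_1,k_3$. The second is joined to terminals $v,v'$ by paths of lengths $k_2,k_4$. The marked terminals are $u$ and $v$, at distance $k_1+k_2+k_5$. With $z_q=t^{k_q}$, the Ising weight is
\begin{equation}\label{eq:Hweight}
\psi=(1+z_1z_3\sigma_u\sigma_{u'})(1+z_2z_4\sigma_v\sigma_{v'})+z_5(z_1\sigma_u+z_3\sigma_{u'})(z_2\sigma_v+z_4\sigma_{v'}).
\end{equation}
For $\max_q|z_q|\le1/4$, expand its gain as a power series:
\[
\Gamma(z)=\av_{u,v,u',v'}x_ux_v\log\langle\psi\rangle=\sum_{\mathbf i=(i_1,\dots,i_5)}\Gamma_{\mathbf i}\,z^{\mathbf i}.
\]
We will isolate one coefficient by taking a linear combination over the lengths $k_q$.

\emph{A bound on all coefficients.} The quantity $\langle\psi\rangle-1$ is a sum of seven terms. Each is a monomial of degree at least two times a spin correlation. A term contains $\sigma_u$ exactly when it contains $z_1$, and $\sigma_v$ exactly when it contains $z_2$.

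Consider a product of $m$ such terms with monomial $z^{\mathbf i}$, and use one replica for each factor. Inside the replica bracket, the average over $u,v,u',v'$ factorizes. The factor of $u$ is the average of $x_u$ times the spins of $i_1$ distinct replicas at $u$. The factor of $v$ has the same form with $i_2$ replicas. The other two factors have modulus at most $1$. By \eqref{eq:aj} and Cauchy--Schwarz, the product contributes at most $\sqrt{a_{i_1}a_{i_2}}$ in modulus. Since $m\le|\mathbf i|/2$ and $a_i\le(2/\theta)^i\cA$, for $i_1,i_2\ge1$ we get
\begin{equation}\label{eq:coef}
|\Gamma_{\mathbf i}|\le\sum_{m\le|\mathbf i|/2}\frac{7^m}m\sqrt{a_{i_1}a_{i_2}}\le3^{|\mathbf i|}\sqrt{a_{i_1}a_{i_2}}\le(6/\theta)^{|\mathbf i|}\cA .
\end{equation}

\emph{A positive coefficient.} Let $\mathbf i^*=(j,j,2,2,j+2)$. A product with monomial $z^{\mathbf i^*}$ has $j+2$ factors containing $z_5$. These use up the whole degree $2j+4$ in $z_1,\dots,z_4$, so there is no other factor. Since $j+2$ is odd, the logarithm contributes the coefficient $+1/(j+2)$. Thus
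\[
\Gamma_{\mathbf i^*}=\sum_{l=0}^2\frac{(j+1)!}{(j-l)!\,l!\,l!\,(2-l)!}\,T_l,\qquad T_l=\av_{u,v,u',v'}x_ux_v\,\rho_{uv}^{j-l}\rho_{uv'}^l\rho_{u'v}^l\rho_{u'v'}^{2-l}.
\]
Take disjoint sets $A,B,B',C$ of replicas, of sizes $j-l,\ l,\ l,\ 2-l$, for these four powers. Write $\sigma^A_u=\prod_{a\in A}\sigma_u^a$, and put
\[
W_B=\big(\av_ux_u\sigma^A_u\sigma_u^B\big)\big(\av_u\sigma_u^B\sigma_u^C\big).
\]
Then $T_l=\langle W_BW_{B'}\rangle$. Given the replicas in $A\cup C$, the variables $W_B$ and $W_{B'}$ are independent with the same law. So $T_l\ge0$. Also $T_0=a_jQ$, and its coefficient is $(j+1)/2\ge1$. Therefore
\begin{equation}\label{eq:main-coef}
\Gamma_{\mathbf i^*}\ge a_jQ .
\end{equation}

\emph{Extracting it.} Let $L$ be large. In each variable $z_q$, apply to $\Gamma$ the divided difference of order $i_q^*$ at the distinct nodes $t^L,t^{L+1},\dots,t^{L+i_q^*}$. The result is a finite linear combination of gains of H-shaped gadgets. This defines $w^H$, and its weights are continuous in $t$.

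The cost $\lambda^{k_1+k_2+k_5}$ of one gadget does not depend on $k_3$. The divided difference in $z_3$ has order two and annihilates constants. Hence $p_{w^H}\equiv0$.

The divided difference of order $k$ of $z^i$ is $0$ for $i<k$ and $1$ for $i=k$. For $i>k$ it is the sum of all $\binom ik$ monomials of degree $i-k$ in the nodes. Its modulus is then at most $2^i\theta^{L(i-k)}$. By \eqref{eq:coef},
\begin{align*}
|D_{w^H}-\Gamma_{\mathbf i^*}|&\le\cA\sum_{\mathbf i\ge\mathbf i^*,\ \mathbf i\ne\mathbf i^*}(12/\theta)^{|\mathbf i|}\,\theta^{L(|\mathbf i|-|\mathbf i^*|)}\\
&=\cA\,(12/\theta)^{|\mathbf i^*|}\big((1-12\theta^{L-1})^{-5}-1\big).
\end{align*}
For large $L$ this is at most $\eta\cA$, uniformly for $\beta$ in a compact set. Together with \eqref{eq:main-coef}, this proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:overlap}}

A lower bound on $\E Q$ would not suffice, since $a_j$ might be concentrated on the event that $Q$ is small. As in \citet{GG}, we go through the energy, which is concentrated. Put
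\[
U(\sigma)=\sum_{\text{edges }uv}(\theta+\sigma_u\sigma_v)=2J(\sigma)-(1-\theta)|E| .
\]
If an edge $uv$ is added to a system with correlations $\rho$, the new Gibbs mean of its term in $U$ is
\begin{equation}\label{eq:edge}
\theta+\frac{\rho_{uv}-\theta}{1-\theta\rho_{uv}}=\frac{(1-\theta^2)\rho_{uv}}{1-\theta\rho_{uv}}.
\end{equation}
This has modulus at most $2|\rho_{uv}|$.

Steps 1--3 concern the Erd\H{o}s--R\'enyi graph. Write
\[
g_n(\beta)=-F_n(0,0)=\log2-\frac d2\log(1+\theta)-\frac1n\E Z(\beta,G_0).
\]

\emph{Step 1: $g_n$ converges.} This is the interpolation argument of \citet{FL} and \citet{BGT}. Split $V$ into sets of sizes $n_1,n_2$. Let $x$ equal $\sqrt{n_2/n_1}$ on the first and $-\sqrt{n_1/n_2}$ on the second. At $\lambda=1$ the graph is the disjoint union of two Erd\H{o}s--R\'enyi graphs of mean degree $d$. Applying \eqref{eq:der} on $0\le\lambda\le1$ gives $ng_n\le n_1g_{n_1}+n_2g_{n_2}$.

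So $g_n$ has a limit $g$. Each $g_n$ is a fixed smooth function minus a convex function. Hence $g$ is continuous, its right derivative $g_+'$ is right-continuous, and $g_n'\to g'$ wherever $g$ is differentiable.

\emph{Step 2: $g(\beta)>0$ for $\beta>\beta_*$.} This is known \citep{CEJKK}, but it follows quickly from Proposition \ref{prop:high}. Put $\lambda=-\theta$, so that $d\lambda^2>1$, and let $Y_*$ be the value of $Y$ at $\beta_*$. For small $\delta'>0$, consider the event $\mathcal E=\{\log Y_*\le\delta'n\}$.

By Lemma \ref{lem:null}, $G_0\in\mathcal E$ w.h.p. By Proposition \ref{prop:high} and conditional concentration, there is $\eta>0$ such that $\PP(G\in\mathcal E\mid x)\le e^{-\Omega(n)}$, uniformly over $x$ with $|\av_ux_u|\le\eta$. Tilting the Poisson process gives
\begin{equation}\label{eq:plant}
\E\Big[I(G_0\in\mathcal E)\prod_{uv\in E(G_0)}(1-\theta\sigma_u\sigma_v)\Big]=e^{-nd\theta\bar\sigma^2/2}\,\PP(G\in\mathcal E\mid x=\sigma).
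\end{equation}
Average over $\sigma$. The proportion with $|\bar\sigma|>\eta$ is exponentially small, so $\E[Y(G_0)I(G_0\in\mathcal E)]\le e^{-\Omega(n)}$. Hence $Y(G_0)\le e^{-\Omega(n)}$ w.h.p., and $g(\beta)>0$.

\emph{Step 3: $g_+'(\beta)>0$ for $\beta>\beta_*$.} By the Mecke formula and \eqref{eq:edge},
\begin{equation}\label{eq:gprime}
g_n'=\frac{\E\langle U\rangle}{2n}=\frac d4(1-\theta^2)\sum_{j\ge1}\theta^{j-1}\,\E\av_{u,v}\rho_{uv}^j\ge\frac d4\theta(1-\theta^2)\,\E Q .
\end{equation}
Every term of the sum is nonnegative, by \eqref{eq:aj} with $x\equiv1$.

Next we compare the sizes $n$ and $n+1$, following \citet{ASS}. Let $G'$ have $n$ vertices and intensity $d/(2(n+1))$ on each ordered pair.

The graph of size $n$ is $G'$ plus a Poisson number of uniform edges, with mean at most $d/2$. By Jensen's inequality, these edges do not increase $\E\log Y$. With probability at least $e^{-d/2}$ there are none, so $\E Q(G')\le e^{d/2}\E Q$.

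The graph of size $n+1$ is $G'$ plus one vertex joined to $k$ uniform vertices $u_1,\dots,u_k$, where $k$ is Poisson with mean at most $d$. Loops at the new vertex contribute $o(1)$. Apart from them, the new vertex multiplies $Y$ by
\[
1+\sum_{A\ne\emptyset,\ |A|\text{ even}}\theta^{|A|}\Big\langle\prod_{i\in A}\sigma_{u_i}\Big\rangle\ \ge\ (1-\theta)^k,
\]
where $A\subseteq\{1,\dots,k\}$. The mean square of the bracket over the $u_i$ is $\langle R^{|A|}\rangle\le Q(G')$. So the logarithm of this factor has mean modulus at most $(2/(1-\theta))^k\sqrt{Q(G')}$.

Combining the two comparisons with \eqref{eq:gprime} gives
\[
(n+1)g_{n+1}-ng_n\le C\sqrt{g_n'}+o(1),
\]
where $C$ is bounded for $\beta$ in compact subsets of $(0,\infty)$. Averaging over $n$ shows that $g\le C\sqrt{g'}$ wherever $g$ is differentiable. Letting such points decrease to $\beta$ gives $g'_+(\beta)\ge g(\beta)^2/C^2>0$.

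Now
\[
\log\langle e^{-hU}\rangle=Z(\beta+2h,G_0)-Z(\beta,G_0)+h(1-\theta)|E| .
\]
The limit of its expectation divided by $n$ is continuous in $\beta$. As $h\downarrow0$ it equals $-2hg'_+(\beta)+o(h)$. So there are $h,c_0>0$ such that, for all $\beta$ near $\beta_0$,
\begin{equation}\label{eq:deficit}
\lim_n\frac1n\E\log\langle e^{-hU}\rangle\le-3hc_0\qquad\text{on }G_0 .
\end{equation}

\emph{Step 4: the energy in $\cH(\varphi)$.} In this model, let the sum in $U$ run over the gadgets $\ed$ only. Make three changes:
\begin{itemize}
\item remove all other gadgets;
\item remove the factor $e^{\gamma NM_0^2}$;
\item change the edge intensity from $(1-\alpha)d(1+bx_ux_v)/(2N)$ to $d(1+\lambda_*x_ux_v)/(2N)$.
\end{itemize}
By Lemma \ref{lem:decomp}, they alter $\E\log\langle e^{-hU}\rangle$ by $O(\alpha+\gamma+|b-\lambda_*|)N$, uniformly in $\varphi$. The resulting model has only edges, with rate $d/2$ and $\Lambda=1/2$. Lemma \ref{lem:transfer}, applied at $\beta$ and at $\beta+2h$, transfers \eqref{eq:deficit} to it.

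So for small $\delta$ and large $N$, we have $\E\log\langle e^{-hU}\rangle\le-2hc_0N$ in the original model. The variance of this logarithm is $O(N)$ by the Poincar\'e inequality. By Jensen's inequality, $-h\langle U\rangle\le\log\langle e^{-hU}\rangle$. Therefore $\E(c_0N-\langle U\rangle)_+=o(N)$. Since $0\le a_j\le1$,
\begin{equation}\label{eq:lower}
\E\big[a_j\langle U\rangle\big]\ge c_0N\,\E a_j-o(N),
\end{equation}
uniformly in $\varphi$ and $\gamma$.

\emph{Step 5: from energy to overlap.} Adding an edge multiplies each Gibbs probability by at most $e^\beta$. By \eqref{eq:aj}, $a_j$ is the average of a nonnegative function of $j$ replicas. So it is multiplied by at most $e^{\beta j}$. The edge intensity at each ordered pair is at most $d/N$. The Mecke formula and \eqref{eq:edge} give
\[
\E\big[a_j\langle U\rangle\big]\le2de^{\beta j}N\,\E\big[a_j\av_{u,v}|\rho_{uv}|\big]\le BN\,\E\big[a_j\sqrt Q\big],\qquad B=2de^{(\beta_0+\delta)j}.
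\]
Use $B\sqrt Q\le c_0/2+B^2Q/(2c_0)$ and compare with \eqref{eq:lower}. This gives $\E[a_jQ]\ge(c_0/B)^2\,\E a_j-o(1)$.\qed

\section{Concluding remarks}\label{sec:end}

The Ising sampler of \citet{Liu} reaches the Kesten--Stigum threshold for all community sizes at $\beta_*$, and at no other positive temperature. The obstruction for $\beta>\beta_*$ is an effect of bounded degree, since the boundary in the Sherrington--Kirkpatrick model is vertical \citep{Pei}.

Several questions are not settled here. Our $\varepsilon$ is not shown to stay bounded away from zero as $\beta\to\infty$. Theorem \ref{thm:main} assumes $r=1$. This suffices for the uniqueness of $\beta_*$, but it leaves open the low temperature boundary for a fixed $r>1$. Finally, the proof uses vertices of degree two, so it does not apply to random regular graphs.

\end{document}
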